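\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Solve}{\mathsf{Solve}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tight Sample Complexity for Stochastic Optimization with\\ Many Expectation Constraints: Below the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex stochastic programs with $d$ variables and $m$ expectation constraints. We show that
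\[
\Theta\Big(\frac{m}{\eps^{2}}\,\log\frac{\min\{m,\,d,\,1/\eps\}}{\delta}\Big)
\]
samples in total are necessary and sufficient to bring the optimality gap and all $m$ violations below $\eps$ with probability $1-\delta$. We assume a second moment bound and no constraint qualification. Earlier upper bounds pay a factor $\log m$ for a union bound over the constraints, as must any method that samples them equally. We avoid this factor by adding a screening step to cooperative stochastic approximation. With $N$ samples per constraint on average, the expected optimality gap and the expected largest violation are $O(\sqrt{\log N/N})$, uniformly in $m$ and $d$. The same formula closes the logarithmic gap in the sample complexity of convex group distributionally robust optimization.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this paper is the convex program
\begin{equation}
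\label{eq:problem}
\begin{aligned}
&\min_{x\in\X} && f(x):=\E\,F(x,\xi_0)\\
&\text{subject to} && g_j(x):=\E\,G_j(x,\xi_j)\le 0,\qquad j\in[m]:=\{1,\dots,m\}.
\end{aligned}
\end{equation}
Here $\X\subset\R^d$ is compact and convex, and the sample functions are convex in $x$. We assume that \eqref{eq:problem} is feasible and fix a solution $x^*$. The distributions are unknown. An algorithm repeatedly picks an index $j\in\{0,\dots,m\}$ and receives a fresh independent copy of $\xi_j$, which counts as one sample. Its output is judged by
\[
\err(x):=\max\{0,\ f(x)-f(x^*),\ g_1(x),\dots,g_m(x)\}.
\]
The number $m$ is large when a requirement is imposed on every segment of a population, as with guardrail metrics or fairness constraints. All the requirements must then hold for the same output, so the dependence on $m$ matters.

The two standard approaches are sample average approximation (SAA) and stochastic approximation (SA). The usual analysis of SAA rests on uniform convergence and depends polynomially on $d$ \cite{wang}. SA methods are dimension-free. They include primal-dual methods under Slater's condition or with bounded multipliers \cite{yu17,boob}, a level-set method \cite{lin}, and a recent primal-dual method that needs no constraint qualification \cite{yu26}.

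The dependence on $m$ has been studied most closely for the special case $\min_x\max_j g_j(x)$, known as group distributionally robust optimization (DRO). There $O(m\eps^{-2}\log m)$ samples suffice at constant confidence \cite{njls,hjz,zhang}, and $\Omega(m\eps^{-2})$ are necessary \cite{soma}. Zhang et al.\ \cite{zhang} explain why bandit regret bounds for oblivious adversaries do not remove the logarithm, and the gap is still reported in \cite{bai}. Better bounds are known under additional sparsity assumptions \cite{nguyen}.

Basu and Nandy \cite{basu} extended the cooperative stochastic approximation (CSA) method of Lan and Zhou \cite{lan} to several constraints. Their algorithm, MCSA, draws $\Theta(N)$ samples of every constraint. Their main theorem states that $\E[f(\hat x)-f(x^*)]$ and each $\E\,g_j(\hat x)$ are $O(1/\sqrt N)$, with unspecified constants that depend on $m$ and $d$. We prove that $mN$ samples in total suffice for
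\begin{equation}
\label{eq:headline}
\err(\hat x)\le C\sigma\sqrt{\frac{\log(\min\{m,d,N\}/\delta)}{N}}\qquad\text{with probability at least }1-\delta,
\end{equation}
and we prove a matching lower bound. Here $\sigma$ is the scale of the sample functions, and $C,c$ always denote positive absolute constants. The bound controls all constraints at once, yet it stops growing with $m$ as soon as $m$ exceeds $d$ or $N$.

By contrast, every method that draws $O(N)$ samples of each constraint has worst-case expected error of order at least $\min\{1,\sqrt{\log(mN)/N}\}\,\sigma$, even for $d=1$ (Proposition~\ref{prop:equal}). In particular, the rate stated in \cite{basu} cannot hold with constants that depend only on $m$, $d$ and $\sigma$. (Its proof applies Jensen's inequality to $1/x$ in the wrong direction.) We use no result of that paper.

Several ideas come from earlier work. For bandits, median elimination avoids a union bound over the arms \cite{evendar}, and selecting the best $k$ of $m$ arms costs $\Theta(m\eps^{-2}\log(k/\delta))$ pulls \cite{ks,ktas}. A lower bound of similar form is known for multi-distribution classification \cite{hjz}. Retesting with growing batches appears in \cite{assadi}. Our working set, started at random and enlarged by violated constraints, follows Clarkson \cite{clarkson}. Our leave-one-out count adapts the sampling lemma \cite{gw} and the related arguments for support constraints \cite{cc} and stable compression \cite{bhmz}. The new step is to make this count replace the union bound when the constraints are noisy and the iterate moves, while sampling a typical constraint only about as often as a single test would.

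Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:app} treats group DRO and problems with bounded multipliers. Section~\ref{sec:disc} discusses limitations.

\section{Screened Cooperative Stochastic Approximation (SCSA)}
\label{sec:algo}
Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a differentiable function $\psi$ that is $1$-strongly convex on $\X$ for this norm. Put $B_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$. Let $x_0\in\X$ and $D>0$ satisfy $\|z-x\|\le D$ and $B_\psi(z,x_0)\le D^2/2$ for all $x,z\in\X$.

\begin{definition}
The proximal step from $x$ along $h$ is $P_x(h):=\argmin_{z\in\X}\{\langle h,z\rangle+B_\psi(z,x)\}$.
\end{definition}

We write $G_0=F$ and $g_0=f$, and a prime denotes a subgradient in $x$.

\begin{assumption}
\label{as:moment}
There are known functions $\Lambda_j$ and a known $\sigma>0$ such that, for $j=0,\dots,m$ and all $x\in\X$,
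\[
|G_j(x,\xi_j)|\le\Lambda_j(\xi_j),\qquad D\|G_j'(x,\xi_j)\|_*\le\Lambda_j(\xi_j),\qquad \E\,\Lambda_j(\xi_j)^2\le\sigma^2 .
\]
\end{assumption}
This is the square-integrable Lipschitz condition of \cite{basu}, extended to the function values and to the objective.

\paragraph{Normalization:} Let $0<\eps\le\sigma$ and $0<\delta\le1/8$. Define $\eta$ by $1/\eta=\lceil30\sigma/\eps\rceil$, and rescale so that $\sigma=D=1$. Whenever a sample has $\Lambda_j>1/\eta$, replace its function and its $\Lambda_j$ by zero. This moves each $g_j$ by at most $\E[\Lambda_j;\Lambda_j>1/\eta]\le\eta$, uniformly on $\X$. In this section, in the lemmas and in the proof of Theorem~\ref{thm:upper}, all functions are the truncated ones. They are convex, and
\begin{equation}
\label{eq:normal}
\Lambda_j\le1/\eta,\quad \E\Lambda_j^2\le1,\quad |g_j|\le 1\quad(0\le j\le m),\qquad g_j(x^*)\le\eta\quad(j\in[m]).
\end{equation}
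Call $x$ \emph{$a$-good for $W\subseteq[m]$} if $f(x)\le f(x^*)+a\eta$ and $g_j(x)\le a\eta$ for all $j\in W$. A point that is $28$-good for $[m]$ has error at most $30\eta\sigma\le\eps$ in the original problem. We set
\[
k=\min\{d+1,1/\eta\},\quad T=k^2,\quad \theta=k\eta,\quad p=\frac{\delta}{80k^4},\quad \beta=\frac{\delta}{4mT},\quad b=\Big\lceil\frac4{\theta^2}\log\frac{4T}p\Big\rceil .
\]
If $m<(k/\delta)^{20}$, a union bound is affordable and we use the method of Lemma~\ref{lem:few}. Otherwise the algorithm is built from the following three parts.

\paragraph{The solver:} $\Solve(W)$ treats the objective and the constraints in a working set $W$.
\begin{itemize}
\item If $k=1/\eta$, it runs $s=4k^2$ steps of mini-batch CSA from $y_1=x_0$. In step $i$, for each $j\in W\cup\{0\}$, it forms the average $\hat g_{j,i}$ of $\lceil4\eta^{-2}\log(6s(m+1)/\beta)\rceil$ fresh sample functions. Let $j_i$ be the \emph{least} $j\in W$ with $\hat g_{j,i}(y_i)>3\eta$, and $j_i=0$ if there is none. Then $y_{i+1}=P_{y_i}(\frac\eta4\hat g'_{j_i,i}(y_i))$. The output is the mean of the $y_i$ over $\mathcal B=\{i:j_i=0\}$, or $x_0$ if $\mathcal B$ is empty.
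\item If $k<1/\eta$, it forms for each $j\in W\cup\{0\}$ the average $\hat g_j$ of $\lceil100\eta^{-2}(2d+\log(6(m+1)/\beta))\rceil$ sample functions. The output is the lexicographically least minimizer of $\hat g_0$ over $\{x\in\X:\hat g_j(x)\le2\eta\ \forall j\in W\}$, or $x_0$ if this set is empty.
\end{itemize}

\paragraph{The monitors:} Let $I$ be the least integer with $2^I\ge\log_2m$. Each constraint $j$ has monitors of levels $l=0,\dots,I$, with separate samples. A monitor of level $l$ reads points $x_1,x_2,\dots$ in order, and for each point it draws two fresh batches of size $2^lb$. Let $u_t$ be the mean over the first batch of the values $G_j(x_t,\xi_j)$ clipped to $[-1/\theta,1/\theta]$. Let $v_t$ be the mean of the unclipped values over the second batch. The monitor \emph{fires} at the first $t$ for which
\[
S_t:=\sum_{i\le t}v_i\,\mathbf 1\{u_i\ge-2\theta\}>5\eta T .
\]
The indicator keeps a few rounds with large slack from hiding violations in the other rounds. Over $T$ rounds the monitor draws at most $2^ln_0$ samples, where
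\[
n_0:=2Tb,\qquad \eta^{-2}\le n_0\le C\eta^{-2}\log(k/\delta).
\]

\paragraph{The aggregate:} If $k=1/\eta$, the aggregate of $x_1,\dots,x_T$ is their mean. Otherwise it is a common point of the polytopes
\[
Q_t=\Big\{\sum_{i=1}^Tw_ix_i:\ \sum_iw_i=1,\ \ 0\le w_i\le\frac1{T-k},\ \ w_t=0\Big\},\qquad t\in[T].
\]
Such a point exists by Lemma~\ref{lem:helly} and can be found by linear programming.

\begin{algorithm}[h]
\caption{Screened Cooperative Stochastic Approximation}\label{alg:scsa}
\begin{algorithmic}[1]
\State If $m<(k/\delta)^{20}$, return the point given by Lemma~\ref{lem:few}.
\State Put each $j\in[m]$ in $W_1$ independently with probability $m^{-1/2}$. Start all monitors of level $0$.
\For{$t=1,\dots,T$}
\State Compute $x_t=\Solve(W_t)$ with fresh samples, and set $W_{t+1}=W_t$.
\For{$j\notin W_t$}
\State Feed $x_t$ to the current monitor of $j$.
\While{the current monitor of $j$ has fired and its level is below $I$}
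\State Start the monitor of the next level and feed it $x_1,\dots,x_t$.
\EndWhile
\State If the monitor of level $I$ has fired, add $j$ to $W_{t+1}$.
\EndFor
\EndFor
\State \Return the aggregate $\hat x$ of $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

To make the budget deterministic, we abort the loop and return $x_0$ if it is about to exceed $C_0mn_0$ samples. The absolute constant $C_0$ is fixed in the proof of Theorem~\ref{thm:upper}.

\section{Convergence Analysis}
\label{sec:analysis}
The error probability of a monitor of level $0$ does not depend on $m$. So when $m$ is large, many monitors may be wrong, and there is no useful event on which all estimates are accurate. We have to show that the wrong ones do no harm.

\paragraph{Proof Overview:} Only $O(k^4)$ constraints can change the trajectory by being removed (Lemma~\ref{lem:solver}). Suppose that the run without constraint $j$ goes on violating $j$ after a large cumulative violation. The monitors of $j$ are independent of that run and would probably notice (Lemma~\ref{lem:monitor}), so $j$ would probably change the trajectory. Hence only $O(k^4)$ constraints are in this position on average, and only their monitors need to be right. Every constraint is then under control in all rounds but one, and the aggregate removes the effect of that round (Lemma~\ref{lem:helly}). The same count shows that the working set stays small.

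\subsection{Supporting Results}
The lemmas are proved in the supplementary material.

\paragraph{Bregman Divergence:} We use the standard regret bound for mirror descent.
\begin{lemma}
\label{lem:md}
Let $L_1,\dots,L_n$ be convex, $\gamma>0$, $y_1=x_0$ and $y_{t+1}=P_{y_t}(\gamma L_t'(y_t))$. Then for all $z\in\X$,
\[
\sum_t\big(L_t(y_t)-L_t(z)\big)\le\frac1{2\gamma}+\frac\gamma2\sum_t\|L_t'(y_t)\|_*^2 .
\]
\end{lemma}

\paragraph{Concentration Bounds:} The next two lemmas are a Bernstein inequality and its uniform version.
\begin{lemma}
\label{lem:conc}
Let $Y_1,\dots,Y_n$ be adapted to a filtration, with $|Y_i|\le1/\alpha$ and $\E_{i-1}Y_i^2\le1$. For $a\ge1$,
\[
P\Big(\max_{t\le n}\Big|\sum_{i\le t}(Y_i-\E_{i-1}Y_i)\Big|\ge a\alpha n\Big)\le2e^{-a\alpha^2n/4}.
\]
\end{lemma}

\begin{lemma}
\label{lem:unif}
Let $0<\beta'<1$, and let $\hat g_j$ be the average of $n\ge100\eta^{-2}(2d+\log(6/\beta'))$ sample functions. Then $\sup_\X|\hat g_j-g_j|\le\eta$ with probability at least $1-\beta'$.
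\end{lemma}

\paragraph{Few Constraints:} For small $m$ we combine two known ideas. The optimal \emph{value} of SAA is accurate in any dimension \cite{gjn}. Once a level for the objective is known, saddle-point mirror descent applies \cite{njls}.
\begin{lemma}
\label{lem:few}
With $Cm\eta^{-2}\log(m/\delta)$ samples one can compute a point that is $18$-good for $[m]$ with probability at least $1-\delta$.
\end{lemma}

\paragraph{Pivotal Constraints:} Draw the solver's samples in advance for all $j=0,\dots,m$, so that $\Solve$ becomes a function of $W$. Call $j\in W$ \emph{pivotal} if $\Solve(W\setminus\{j\})\ne\Solve(W)$.
\begin{lemma}
\label{lem:solver}
For every fixed $W$, the point $\Solve(W)$ is $4$-good for $W$ with probability at least $1-\beta$, and at most $C(|W|+1)k^2\eta^{-2}\log(mk/\beta)$ samples are used. For every realization of the samples, every $W$ has at most $4k^2$ pivotal elements.
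\end{lemma}

\paragraph{Deadlines:} For a sequence $\bx=(x_1,\dots,x_T)$, the \emph{deadline} of constraint $j$ is
\[
\tau_j(\bx)=\min\Big\{t\le T:\ \sum_{i\le t}\max\{g_j(x_i),-4\theta\}>6\eta T\Big\},\qquad\min\emptyset=\infty .
\]
We say that $\bx$ \emph{violates} $j$ if $g_j(x_t)>4\eta$ for some $t$. It \emph{violates $j$ late} if this holds for some $t>\tau_j(\bx)$. A monitor of $j$ is \emph{correct on $\bx$} if, when it is fed $\bx$, both of the following hold:
\begin{enumerate}
\item[(a)] if $\bx$ does not violate $j$, the monitor never fires;
\item[(b)] if $\tau_j(\bx)<\infty$, the monitor fires at or before $\tau_j(\bx)$.
\end{enumerate}
\begin{lemma}
\label{lem:monitor}
On any fixed $\bx$, a monitor of level $l$ is correct with probability at least $1-p^{2^l}$.
\end{lemma}

\paragraph{Helly's Theorem:} A variant of the centerpoint argument lets each constraint ignore one round of its own choice.
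\begin{lemma}
\label{lem:helly}
The aggregate $\hat x$ of $\bx$ exists and lies in the convex hull of $x_1,\dots,x_T$. If $\bx$ does not violate $j$ late, then $g_j(\hat x)\le28\eta$.
\end{lemma}

\subsection{Main Result}
Write $K=\min\{m,d,\sigma/\eps\}$.

\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{as:moment} hold, $0<\eps\le\sigma$ and $0<\delta\le1/8$. Algorithm~\ref{alg:scsa} draws at most
\[
C\,\frac{m\sigma^2}{\eps^2}\log\frac K\delta
\]
samples, and $\err(\hat x)\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We have $1/\eta\le31\sigma/\eps$ and $\min\{m,k\}\le31K$. So it is enough to obtain a $28$-good point for $[m]$ from $Cm\eta^{-2}\log(\min\{m,k\}/\delta)$ samples. If $m<(k/\delta)^{20}$, then $\log(m/\delta)\le21\log(\min\{m,k\}/\delta)$, and Lemma~\ref{lem:few} applies. From now on let $m\ge(k/\delta)^{20}$. We analyze the run without the abort rule and return to that rule in Step 4.

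\emph{Step 1: leave-one-out runs.} Draw all randomness in advance: the coins that define $W_1$, the solver's samples for every round, and the samples of every monitor for every round. Let $\bx$ be the trajectory of the algorithm. The sets $W_t$ increase, and
\begin{equation}
\label{eq:rule}
j\in W_{t+1}\iff j\in W_1\ \text{ or all $I+1$ monitors of $j$ fire on }(x_1,\dots,x_t).
\end{equation}
Let $\bx^j$ be the trajectory obtained from the same randomness when $j$ is never admitted to the working set. It is independent of the coin of $j$ and of the samples of the monitors of $j$.

If $\bx$ and $\bx^j$ agree before round $t$, then by \eqref{eq:rule} their working sets in round $t$ are $W_t$ and $W_t\setminus\{j\}$. By induction,
\begin{equation}
\label{eq:agree}
j\notin W_t\ \Longrightarrow\ x_i=x_i^j\ \text{ for all }i\le t .
\end{equation}
Moreover, if the two trajectories first differ in round $t$, then $j$ is pivotal for $W_t$ in that round. By Lemma~\ref{lem:solver}, at most $4k^2T=4k^4$ indices $j$ satisfy $\bx^j\ne\bx$.

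Let $\mathcal F$ be the event that some $x_t$ is not $4$-good for $W_t$. The solver's samples in round $t$ are independent of $W_t$, so $P(\mathcal F)\le T\beta=\delta/(4m)$. With $\mathcal I_j=\{\bx^j\ne\bx\}\cup\mathcal F$ we get
\begin{equation}
\label{eq:count}
\sum_{j=1}^mP(\mathcal I_j)\le4k^4+1\le5k^4 .
\end{equation}

\emph{Step 2: few constraints are at risk.} Let $\mathcal M_j$ be the event that $\bx^j$ violates $j$ late. Let $\mathcal A_j$ be the event that all monitors of $j$ are correct on $\bx^j$. By independence and Lemma~\ref{lem:monitor},
\begin{equation}
\label{eq:correct}
P(\mathcal A_j^c\mid\bx^j)\le\sum_{l\ge0}p^{2^l}\le2p\le\tfrac12 .
\end{equation}
We claim that $\mathcal M_j\cap\mathcal A_j\subseteq\mathcal I_j$. Suppose that both events occur and that $\bx^j=\bx$. Then $g_j(x_t)>4\eta$ for some $t>\tau_j(\bx)$. All monitors of $j$ fire by round $\tau_j(\bx)$, so $j\in W_t$ by \eqref{eq:rule}. Thus $\mathcal F$ occurs, which proves the claim. Since $\mathcal M_j$ is determined by $\bx^j$, \eqref{eq:count} and \eqref{eq:correct} give
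\begin{equation}
\label{eq:risk}
\sum_jP(\mathcal M_j)\le2\sum_jP(\mathcal M_j\cap\mathcal A_j)\le10k^4 .
\end{equation}

\emph{Step 3: accuracy.} Suppose that $\mathcal F$ does not occur and that the actual trajectory violates $j$ late, say $g_j(x_t)>4\eta$ with $t>\tau_j(\bx)$. Then $j\notin W_t$, so $\bx$ and $\bx^j$ agree through round $t$ by \eqref{eq:agree}. Hence $\tau_j(\bx^j)=\tau_j(\bx)<t$, and $\mathcal M_j$ occurs. Also $\mathcal A_j$ fails, since otherwise \eqref{eq:rule} would give $j\in W_t$. By \eqref{eq:correct} and \eqref{eq:risk},
\[
P\big(\mathcal F\text{ occurs or $\bx$ violates some $j$ late}\big)\le P(\mathcal F)+\sum_jP(\mathcal M_j\cap\mathcal A_j^c)\le\frac\delta4+2p\cdot10k^4=\frac\delta2 .
\]
Outside this event, Lemma~\ref{lem:helly} gives $g_j(\hat x)\le28\eta$ for every $j\in[m]$, and convexity gives $f(\hat x)\le f(x^*)+4\eta$.

\emph{Step 4: the number of samples.} Let $\mathcal D_j$ be the event that $\bx^j$ violates $j$. It is independent of $\{j\in W_1\}$, and $\mathcal D_j\cap\{j\in W_1\}\subseteq\mathcal I_j$. So \eqref{eq:count} gives $\sum_jP(\mathcal D_j)\le5k^4\sqrt m$.

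In the actual run, the monitors of $j$ are fed only while $j\notin W_t$. By \eqref{eq:agree} they read a prefix of $\bx^j$. If the monitor of level $l$ fires, then either $\mathcal D_j$ occurs or this monitor is not correct on $\bx^j$. The expected number of monitors of level $l$ that fire is therefore at most
\begin{equation}
\label{eq:fire}
5k^4\sqrt m+mp^{2^l}.
\end{equation}
Level $0$ draws at most $mn_0$ samples. A monitor of level $l\ge1$ is started only after the one of level $l-1$ fires, and $2^I\le2\log_2m$. So the higher levels draw in expectation at most
\[
\sum_{l=1}^I2^ln_0\big(5k^4\sqrt m+mp^{2^{l-1}}\big)\le n_0\big(20k^4\sqrt m\log_2m+4mp\big)
\]
samples. Since $p^{2^I}\le1/m$, \eqref{eq:fire} also gives $\E|W_T|+1\le\sqrt m+5k^4\sqrt m+2\le6k^4\sqrt m$. By Lemma~\ref{lem:solver} and $\log(mk/\beta)\le C\log m$, the $T$ calls of the solver draw in expectation at most $Ck^8\sqrt m\,\eta^{-2}\log m$ samples.

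Finally, $k^8\le\delta m^{2/5}$ and $\log m\le10m^{1/10}$, so $k^8\sqrt m\log m\le10\delta m$. Thus the expected number of samples drawn outside level $0$ is at most $C_1\delta mn_0$, for an absolute constant $C_1$. Take $C_0=1+4C_1$. By Markov's inequality the run is aborted with probability at most $\delta/4$. The total failure probability is below $\delta$, and the budget is $C_0mn_0\le Cm\eta^{-2}\log(k/\delta)$.
\end{proof}

The bound cannot be improved, even for bounded affine sample functions.

\begin{theorem}
\label{thm:lower}
Let $m,d\ge1$, $0<\eps\le\sigma/128$ and $0<\delta\le1/8$. Suppose that an algorithm draws at most $n$ samples, and achieves $\err(\hat x)\le\eps$ with probability at least $1-\delta$ on every feasible Euclidean instance with affine sample functions and $\Lambda_j\equiv\sigma$. Then $n\ge c\,m\sigma^2\eps^{-2}\log(K/\delta)$.
\end{theorem}

\begin{proof}
Let $\sigma=1$ and $\mu=32\eps\le1/4$. Take an integer $1\le r\le\min\{m,d,1/(4\mu^2)\}$. Let $\X=[0,r^{-1/2}]^r\times\{0\}^{d-r}$, with $\psi=\frac12\|\cdot\|_2^2$, $x_0=0$ and $D=1$. Write $y_i=\sqrt r\,x_i\in[0,1]$, and let $\bar y$ be the mean of $y_1,\dots,y_r$.

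Form $r$ blocks of $q=\lfloor m/r\rfloor$ constraints each, and put $m'=qr\ge m/2$. The remaining constraints are identically zero. For $j$ in block $i$, let
\begin{equation}
\label{eq:hard}
F(x)=\frac\mu2(1-\bar y),\qquad G_j(x,\xi_j)=\mu\Big(y_i-\frac12\Big)+\frac{\xi_j}2,\qquad\xi_j\in\{-1,1\}.
\end{equation}
Constraint $j$ is either \emph{inert}, with $\E\xi_j=-\mu$ and $g_j=\mu(y_i-1)\le0$, or \emph{binding}, with $\E\xi_j=\mu$ and $g_j=\mu y_i$. Assumption~\ref{as:moment} holds with $\Lambda_j\equiv1$, and $x=0$ is feasible. The Kullback--Leibler divergence between the two laws of $\xi_j$ is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$ in either direction.

Let $\varphi$ be the fraction of blocks that contain a binding constraint, so that $f(x^*)=\mu\varphi/2$. We use only the following consequence of $\err(\hat x)\le\eps$:
\begin{equation}
\label{eq:weak}
f(\hat x)+\max_{j\in[m]}g_j(\hat x)_+\le f(x^*)+2\eps .
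\end{equation}
In the coordinates $y$ of $\hat x$, it reads $\frac12(1-\bar y)+\max_iy_i\le\frac\varphi2+\frac1{16}$. Here the maximum is over the blocks that contain a binding constraint, and is zero if there are none.

\emph{Dependence on $\delta$.} Take $r=1$. If no constraint is binding, \eqref{eq:weak} forces $y_1\ge7/8$. If one is binding, it forces $y_1\le1/8$. In the first instance some $j$ is sampled at most $n/m$ times in expectation. Making this $j$ binding changes the law of the transcript by a divergence of at most $3\mu^2n/m$, by the chain rule. The Bretagnolle--Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ \cite[Theorem 14.2]{ls} now gives
\begin{equation}
\label{eq:lb1}
3\mu^2n/m\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta\ge\log 2 .
\end{equation}

\emph{Dependence on $K$.} Take $r$ as large as allowed, so that $r\ge K/64$. Make each of the $m'$ constraints binding independently with probability $\pi=1/(64q)$. Then $\E\varphi\le1/64$, so $P(\varphi>1/8)\le1/8$. Let $A$ be the set of constraints in the blocks with $y_i\ge1/2$. If $\varphi\le1/8$ and \eqref{eq:weak} holds, then $\bar y\ge3/4$, and $y_i\le1/8$ on every block with a binding constraint. Hence
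\begin{equation}
\label{eq:accept}
P\big(|A|\ge m'/2\text{ and $A$ contains no binding constraint}\big)\ge3/4 .
\end{equation}

Let $n_j$ be the number of samples of $\xi_j$ drawn, and let $Z_j$ be their log-likelihood ratio of inert against binding. The likelihood of the transcript factorizes over $j$. So given the transcript and the algorithm's own randomness, the types are independent, and the odds that $j$ is binding are $\frac\pi{1-\pi}e^{-Z_j}$.

To bound the $Z_j$, condition on all the types. If $j$ is inert, optional stopping gives $\E Z_j\le3\mu^2\E n_j$ and $\E e^{-Z_j}=1$, and we use $z_+\le z+e^{-z}$. If $j$ is binding, then $\E e^{Z_j}=1$, and we use $z_+\le e^z$. Summing over $j$ and averaging over the types,
\[
\E\sum_j(Z_j)_+\le m'\kappa,\qquad\kappa:=1+3\mu^2n/m' .
\]
With probability at least $3/4$ the sum is at most $4m'\kappa$, and then at most $m'/4$ indices have $Z_j>16\kappa$. If in addition $|A|\ge m'/2$, the posterior probability that $A$ contains no binding constraint is at most
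\[
\prod_{j\in A}(1+\pi e^{-Z_j})^{-1}\le\big(1+\pi m'e^{-16\kappa}/4\big)^{-1}=\big(1+re^{-16\kappa}/256\big)^{-1}.
\]
By \eqref{eq:accept} the last quantity is at least $1/2$. Therefore $\log r\le\log256+16+96\mu^2n/m$. Together with \eqref{eq:lb1}, this gives $\log(K/\delta)\le C\mu^2n/m$.
\end{proof}

We now restate the upper bound for a fixed budget, as in \cite{basu}.

\begin{corollary}
\label{cor:rate}
Let Assumption~\ref{as:moment} hold and $N\ge2$. For each $\delta\le1/8$, the bound \eqref{eq:headline} is attained with at most $mN$ samples. With the choice $\delta=1/(4N)$,
\[
\E\,\err(\hat x)\le C\sigma\sqrt{\log N/N}\qquad\text{for all $m$ and $d$.}
\]
\end{corollary}
\begin{proof}
Put $\eps=C'\sigma\sqrt{\log(\min\{m,d,N\}/\delta)/N}$ with $C'$ large. Every point has error at most $2\sigma$, which settles the case $\eps>\sigma$. Otherwise $K\le\min\{m,d,N\}$, and Theorem~\ref{thm:upper} uses at most $mN$ samples. The expected error is at most $2\eps+2\sigma\delta$.
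\end{proof}

For comparison, standard testing arguments give the following limit for methods that cap the samples of every constraint. It is stated for the criterion of \cite{basu}, which is weaker than $\E\,\err$.

\begin{proposition}
\label{prop:equal}
Suppose that an algorithm draws at most $L\ge2$ samples of each constraint. Then on some feasible instance with $d=1$ and $\Lambda_j\equiv1$,
\[
\max\Big\{\E[f(\hat x)-f(x^*)],\ \max_{j\in[m]}\E\,g_j(\hat x)\Big\}\ge c\min\Big\{1,\sqrt{\log(mL)/L}\Big\}.
\]
\end{proposition}
\begin{proof}
Use the constraints in \eqref{eq:hard} with $r=1$ and a free parameter $\mu\le1/4$, and take $F(x)=1-x$. Let $P_0$ be the law of $L$ samples of each constraint when all are inert, and $P_j$ the law when only $j$ is binding. Let $\Delta$ be the supremum of the left side over these instances. Markov's inequality gives $P_0(\hat x\le\frac12)\le2\Delta$ and $P_j(\hat x>\frac12)\le2\Delta/\mu$.

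First take $\mu^2=\min\{1/16,\log(1+m/4)/(5L)\}$. One sample has $\chi^2$-divergence $4\mu^2/(1-\mu^2)\le5\mu^2$, so $\chi^2(\frac1m\sum_jP_j,P_0)\le(e^{5\mu^2L}-1)/m\le1/4$. The total variation distance is then at most $1/4$. Hence $2\Delta+2\Delta/\mu\ge3/4$, and $\Delta\ge3\mu/16$.

Next take $\mu^2=\log L/(24L)$, and suppose that $\Delta\le\mu/4$. The event $\{\hat x\le\frac12\}$ has probability at least $1/2$ under $P_1$ and at most $\mu/2$ under $P_0$. By data processing,
\[
\tfrac18\log L=3\mu^2L\ge\mathrm{KL}(P_1,P_0)\ge\tfrac12\log\tfrac2\mu-\log2=\tfrac14\log\tfrac{6L}{\log L}.
\]
This is false, because $6L/\log L>\sqrt L$. So $\Delta>\mu/4$, and the two bounds together prove the claim.
\end{proof}

\section{Applications}
\label{sec:app}
\subsection{Group Distributionally Robust Optimization}
Here the goal is to minimize $\Phi(x)=\max_{j\in[m]}g_j(x)$ over $\X$, where $m\ge2$ and the $G_j$ satisfy Assumption~\ref{as:moment}. Let $\Phi^*$ be the minimum.

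\begin{corollary}
\label{cor:dro}
Let $\eps\le\sigma/1024$ and $\delta\le1/8$. The minimax number of samples needed for $P(\Phi(\hat x)-\Phi^*\le\eps)\ge1-\delta$ is $\Theta(m\sigma^2\eps^{-2}\log(K/\delta))$. For $\E\Phi(\hat x)-\Phi^*\le\eps$ it is $\Theta(m\sigma^2\eps^{-2}\log(2K))$.
\end{corollary}

So neither the upper bound $m\eps^{-2}\log m$ nor the lower bound $m\eps^{-2}$ is tight in general.

\begin{proof}
For the lower bounds, take the $m$ groups $F,F+G_1,\dots,F+G_{m-1}$ from \eqref{eq:hard}. Their values and gradients are bounded by $1$. Then $\Phi=f+\max_j(g_j)_+$ and $\Phi^*\le f(x^*)$, so an $\eps$-minimizer satisfies \eqref{eq:weak}. The proof of Theorem~\ref{thm:lower} applies. Markov's inequality gives the bound in expectation.

For the first upper bound, minimize $\sigma w$ over $(x,w)\in\X\times[-1,1]$ subject to $g_j(x)-\sigma w\le0$. Use the norm $(\|x\|^2/D^2+w^2)^{1/2}$ and the function $\psi(x)/D^2+w^2/2$. Assumption~\ref{as:moment} holds with scale $O(\sigma)$, and error $\eps/2$ implies $\Phi(\hat x)\le\Phi^*+\eps$. Now apply Theorem~\ref{thm:upper}. With $x$ frozen, the same program estimates $\Phi(x)$.

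For the bound in expectation, let $\eps_i=2^i\eps$ for $i=0,\dots,J$, where $J$ is the least integer with $\eps_J\ge2\sigma$. At scale $i$, compute an $\eps_i$-minimizer $z_i$, and estimates $\hat\Phi_i(z_h)$ of accuracy $\eps_i$ for all $h\le i$. Allow each of these $i+2$ calls a failure probability of $4^{-i}/(8(i+2))$. The total cost is at most $Cm\sigma^2\eps^{-2}\log(2K)\sum_i(i+2)^24^{-i}$. Return $z_h$ for the least $h$ such that
\[
\hat\Phi_i(z_h)\le\hat\Phi_i(z_i)+3\eps_i\qquad\text{for all }i\ge h;
\]
the index $J$ always qualifies. With probability at least $1-4^{-i}$, all calls at scales $i,\dots,J$ succeed. In that case $i$ qualifies, so $h\le i$ and $\Phi(z_h)\le\Phi^*+6\eps_i$. Summing these tail bounds gives $\E\Phi(z_h)-\Phi^*\le C\eps$, and we rescale $\eps$.
\end{proof}

\subsection{Problems with Bounded Multipliers}
With a bound on the multipliers, which Slater's condition provides, we obtain the rate $1/\sqrt N$ in expectation stated in \cite{basu}. It now holds for the largest violation, and in fixed dimension the constant has no further dependence on $m$.

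\begin{corollary}
Let Assumption~\ref{as:moment} hold, and let \eqref{eq:problem} have a Lagrange multiplier whose $\ell_1$ norm is at most a known $\rho$. With $mN$ samples one can achieve
\[
\E\,\err(\hat x)\le C(1+\rho)\,\sigma\sqrt{\log(2\min\{m,d,N\})/N}.
\]
\end{corollary}
\begin{proof}
Let $V=\max_{j\in[m]}(g_j)_+$, so that $f+\rho V\ge f(x^*)$ on $\X$. The function $\Phi=f+(\rho+1)V$ has minimum $f(x^*)$, and $\err\le\Phi-f(x^*)$. It is the maximum of $f$ and the functions $f+(\rho+1)g_j$. These have scale $(\rho+2)\sigma$, and each is sampled with at most two draws. Apply Corollary~\ref{cor:dro} and solve for $\eps$ as in Corollary~\ref{cor:rate}.
\end{proof}

\section{Discussion}
\label{sec:disc}
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the sample complexity of \eqref{eq:problem} up to an absolute constant, jointly in $m$, $d$, $\eps$ and $\delta$. The saving over a union bound is a factor of order $\log(m/\delta)/\log(K/\delta)$. It is unbounded in $m$ at any fixed dimension or accuracy, and no larger saving is possible.

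Our results count samples, and we report no experiments. When $k=1/\eta$, the screening loop evaluates each sample at one point only, so the bound also counts first-order oracle calls. The low-dimensional solver and Lemma~\ref{lem:few} instead solve an empirical convex program exactly. We have not optimized the exponent $20$ at which screening starts, and it is too large for practical use.

Three questions remain. One is whether the full bound can be attained with one oracle call per sample. Another is the exact rate in expectation without bounded multipliers: the bound $\sqrt{\log N/N}$ is sharp when $m=1$ (Proposition~\ref{prop:equal}) and when $\min\{m,d\}\ge N$ (Theorem~\ref{thm:lower}), but we do not know the rate in between. The third is the complexity when values and subgradients have very different scales.

\section{Supplementary Material}
\subsection{Proof of Supporting Lemmas}

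\subsubsection{Proof of Lemma~\ref{lem:md}}
By \cite[Lemma 2.1]{njls}, $B_\psi(z,P_x(h))\le B_\psi(z,x)+\langle h,z-x\rangle+\frac12\|h\|_*^2$. Sum this over $t$ with $x=y_t$ and $h=\gamma L_t'(y_t)$. Then use convexity and $B_\psi(z,x_0)\le1/2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:conc}}
Let $\lambda=\pm\alpha/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_{i-1}e^{\lambda Y_i}\le\exp(\lambda\E_{i-1}Y_i+\lambda^2)$. So $\exp(\lambda\sum_{i\le t}(Y_i-\E_{i-1}Y_i)-\lambda^2t)$ is a nonnegative supermartingale. By the maximal inequality, each tail has probability at most $\exp(-a\alpha^2n/2+\alpha^2n/4)\le e^{-a\alpha^2n/4}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:unif}}
Let $\mathcal N_0=\{x_0\}$. For $i\ge1$, let $\mathcal N_i\subseteq\X$ be a $2^{-i}$-net with at most $(3\cdot2^i)^d\le6^{id}$ points. Give each $x\in\mathcal N_i$ a parent $\tilde x\in\mathcal N_{i-1}$ within distance $2^{1-i}$. The variable $2^{i-1}(G_j(x,\xi_j)-G_j(\tilde x,\xi_j))$ is at most $\Lambda_j$ in absolute value. Apply Lemma~\ref{lem:conc} to it with $\alpha=\eta/5$ and $a=i$, and to $G_j(x_0,\xi_j)$ with $a=1$. The total failure probability is at most
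\[
2e^{-\alpha^2n/4}+2\sum_{i\ge1}\big(6^de^{-\alpha^2n/4}\big)^i\le\beta',
\]
because $6^de^{-\alpha^2n/4}\le\beta'/6$. Outside this event, summing along the chain of parents gives $|\hat g_j-g_j|\le\alpha(1+\sum_{i\ge1}i2^{1-i})=\eta$ on every net. Continuity extends the bound to $\X$. \qed

\subsubsection{Proof of Lemma~\ref{lem:few}}
Let $n=\lceil4\eta^{-2}\log(16m/\delta)\rceil$. There are two stages, and each draws $n$ fresh samples $\xi_{j,t}$ for every $j=0,\dots,m$. Each stage uses Lemma~\ref{lem:conc} $m+3$ times, with $\alpha=\eta$ and $a=1$. The total failure probability is at most $4(m+3)e^{-\eta^2n/4}\le\delta$, and we argue outside the failure events.

Both stages use the following bound. Let $\lambda_t$ be predictable probability vectors on $\{0,\dots,m\}$, and put
\[
L_t=\sum_j\lambda_{j,t}G_j(\cdot,\xi_{j,t}),\qquad U_t=\sum_j\lambda_{j,t}\Lambda_j(\xi_{j,t})^2 .
\]
Then $L_t^2\le U_t$, $\|L_t'\|_*^2\le U_t$, $U_t\le\eta^{-2}$ and $\E_{t-1}U_t\le1$. Lemma~\ref{lem:conc} applied to $\eta U_t$ gives $\sum_tU_t\le2n$. So the iterates $y_t$ of Lemma~\ref{lem:md} with $\gamma=\eta$ satisfy
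\begin{equation}
\label{eq:regret}
\sum_t\big(L_t(y_t)-L_t(z)\big)\le2\eta n\qquad\text{for all }z\in\X .
\end{equation}

\emph{Stage 1.} Form the sample averages $\hat g_j$ and compute
\[
\hat\nu=\min\{\hat g_0(x):x\in\X,\ \hat g_j(x)\le2\eta\ \forall j\in[m]\}.
\]
Return $x_0$ if this program is infeasible. Concentration at $x^*$ and \eqref{eq:normal} show that $x^*$ is feasible for it, and that $\hat\nu\le f(x^*)+\eta$.

Let $\phi(\nu)=\min_{x\in\X}\max\{f(x)-\nu,g_1(x),\dots,g_m(x)\}$. This function is continuous and nonincreasing. It tends to $\infty$ as $\nu\to-\infty$, and $\phi(f(x^*))\le\eta$. So $\phi(\nu_0)=6\eta$ for some $\nu_0$. By the minimax theorem there is a deterministic probability vector $\lambda$ with $\sum_j\lambda_jg_j\ge\lambda_0\nu_0+6\eta$ on $\X$.

For the analysis only, apply \eqref{eq:regret} with $\lambda_t\equiv\lambda$. Lemma~\ref{lem:conc} gives $\frac1n\sum_tL_t(y_t)\ge\lambda_0\nu_0+5\eta$. Hence $\sum_j\lambda_j\hat g_j\ge\lambda_0\nu_0+3\eta$ on $\X$. At the empirical minimizer this yields $\lambda_0(\hat\nu-\nu_0)\ge\eta$. Thus $\hat\nu>\nu_0$ and $\phi(\hat\nu)\le6\eta$. In particular $-1-6\eta\le\hat\nu\le1+\eta$, so $|\hat\nu|\le2$.

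\emph{Stage 2.} Condition on Stage 1, and let $z$ attain $\phi(\hat\nu)$. Run the mirror descent above with the weights
\[
\lambda_{j,t}\propto\exp\Big(\frac\eta2\sum_{i<t}Y_{j,i}\Big),\qquad Y_{j,t}=G_j(y_t,\xi_{j,t})-\hat\nu\,\mathbf 1\{j=0\},
\]
and return the mean $\bar y$ of the iterates. We have $|\eta Y_{j,t}/2|\le1$. So in step $t$ the sum of the unnormalized weights grows by a factor of at most $\exp(\frac\eta2\sum_j\lambda_{j,t}Y_{j,t}+\frac{\eta^2}4\sum_j\lambda_{j,t}Y_{j,t}^2)$. Therefore
\[
\max_j\sum_tY_{j,t}\le\sum_t\big(L_t(y_t)-\lambda_{0,t}\hat\nu\big)+\frac2\eta\log(m+1)+\frac\eta2\sum_t(2U_t+8).
\]
By \eqref{eq:regret} and concentration of $\sum_tL_t(z)$, the first term is at most $(2+1+6)\eta n$. The second is at most $\eta n$, and the third is at most $6\eta n$. Concentration of each $\sum_tG_j(y_t,\xi_{j,t})$ and convexity now give $g_j(\bar y)\le17\eta$ for $j\in[m]$, and $f(\bar y)\le\hat\nu+17\eta\le f(x^*)+18\eta$. \qed

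\subsubsection{Proof of Lemma~\ref{lem:solver}}
The sample counts follow from the definition of the solver. Its batch sizes do not depend on $W$.

\emph{The case $k=1/\eta$.} By Lemma~\ref{lem:conc}, the following holds with probability at least $1-\beta$, for all $i\le s$ and $j\in W\cup\{0\}$: the function $\hat g_{j,i}$ is within $\eta$ of $g_j$ at $y_i$ and at $x^*$, and the batch mean of $\Lambda_j$ is at most $2$. Lemma~\ref{lem:md} then gives
\[
\sum_{i=1}^s\big(\hat g_{j_i,i}(y_i)-\hat g_{j_i,i}(x^*)\big)\le\frac2\eta+\frac{\eta s}2=\eta s .
\]
Each term with $j_i\ne0$ exceeds $3\eta-2\eta=\eta$. So $\mathcal B$ is nonempty, and the terms with $i\in\mathcal B$ have mean at most $\eta$. By convexity, the output satisfies $f\le f(x^*)+3\eta$, and $g_j\le4\eta$ for $j\in W$.

Removing an index that is not among $j_1,\dots,j_s$ changes no step, because the least violated index is always chosen. Hence at most $s=4k^2$ indices are pivotal.

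\emph{The case $k<1/\eta$, where $k=d+1$.} By Lemma~\ref{lem:unif}, with probability at least $1-\beta$ all the $\hat g_j$ are uniformly within $\eta$ of the $g_j$. Then $x^*$ is feasible for the empirical program, and the output is $3$-good for $W$.

Suppose that $d+2$ indices are pivotal. For each such $j$, the empirical program for $W\setminus\{j\}$ is feasible, since otherwise both outputs would be $x_0$. Let $z_j$ be its solution. By Radon's theorem, these $d+2$ points can be split into two groups whose convex hulls share a point $z$. Each empirical constraint in $W$ holds at all the $z_j$ with at most one exception. So it holds on one whole group, and hence at $z$.

Thus the program for $W$ is feasible. Let $x$ be its solution. Every $z_j$ lies in the set of $y\in\X$ for which $(\hat g_0(y),y)$ is lexicographically strictly smaller than $(\hat g_0(x),x)$. This set is convex because $\hat g_0$ is convex. So it contains $z$, which contradicts the choice of $x$. Hence at most $d+1\le4k^2$ indices are pivotal. \qed

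\subsubsection{Proof of Lemma~\ref{lem:monitor}}
Write $a_t=g_j(x_t)$ and $\iota_t=\mathbf 1\{u_t\ge-2\theta\}$. Consider the event that
\[
|u_t-a_t|\le2\theta\quad\text{and}\quad\Big|S_t-\sum_{i\le t}\iota_ia_i\Big|\le\eta T\qquad\text{for all }t\le T .
\]
Clipping at $1/\theta$ moves the mean by at most $\theta$. For the first inequality, apply Lemma~\ref{lem:conc} with $\alpha=\theta$ to each first batch. For the second, condition on the first batches, and apply the lemma with $\alpha=\eta$ to the $2^lbT$ values of the second batches, each multiplied by its $\iota_t$. Since $\eta^2T=\theta^2$, the event fails with probability at most
\[
2(T+1)e^{-2^lb\theta^2/4}\le4T\big(p/(4T)\big)^{2^l}\le p^{2^l}.
\]
On the event, $\iota_t=1$ implies $a_t\ge-4\theta$, and $\iota_t=0$ implies $a_t<0$. In both cases $\max\{a_t,-4\theta\}\le\iota_ta_t\le(a_t)_+$. If $\bx$ does not violate $j$, then $S_t\le4\eta T+\eta T$ for all $t$, which proves (a). If $\tau=\tau_j(\bx)$ is finite, then $S_\tau>6\eta T-\eta T$, which proves (b). \qed

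\subsubsection{Proof of Lemma~\ref{lem:helly}}
If $k<1/\eta$, then $k=d+1$ and $T\ge2k$. Any $d+1$ of the sets $Q_t$ contain the mean of the $T-k$ points with the other indices. By Helly's theorem, all the $Q_t$ have a common point. In both cases the aggregate lies in the convex hull by definition.

Suppose that $\bx$ does not violate $j$ late. Put $h_t=\max\{g_j(x_t),-4\theta\}$ and $t_0=\min\{\tau_j(\bx),T\}$. Then $\sum_{t<t_0}h_t\le6\eta T$, and $h_t\le4\eta$ for $t>t_0$. Hence $\sum_{t\ne t_0}h_t\le10\eta T$.

If $k=1/\eta$, convexity and $g_j\le1$ give $g_j(\hat x)\le10\eta+1/T\le11\eta$. Otherwise, write $\hat x=\sum_tw_tx_t$ as a point of $Q_{t_0}$. Since $h_t+4\theta\ge0$ and $\theta k=\eta T$,
\[
g_j(\hat x)\le\sum_{t\ne t_0}w_t(h_t+4\theta)-4\theta\le\frac{10\eta T+4\theta T}{T-k}-4\theta=\frac{14\eta T}{T-k}\le28\eta .
\]
This completes the proof. \qed

\end{document}
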